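# The Cost of Balancing: Deterministic Lower Bounds on Weighted Linear Solves with Application to Interior-Point Methods and $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced primal–dual algorithms remove the constraint matrix from the stepsize condition by solving one linear system per iteration. We study how many solves are needed for a guarantee that is uniform over constraint matrices. We consider deterministic methods that access the matrix only through weighted projections onto its null space. The positive definite weight matrices may be chosen adaptively, and all other computation is free. For basis pursuit with $n$ variables, $n$ large, and relative accuracy $\varepsilon\le n^{-2}$, we prove that the optimal number of solves is $\Theta(\min\{n,\sqrt n\log(1/\varepsilon)\})$. Hence, in this model, the classical interior-point bound is optimal up to a constant factor until it exceeds the cost of learning the whole matrix. For $\ell_p$ minimization, we prove that even a factor-two approximation needs order $n^{|p-2|/(2p+|p-2|)}$ solves, which is $n^{1/3}$ for $p=1,\infty$. This matches known reweighting algorithms up to logarithmic factors, for fixed $p$ and fixed accuracy. All lower bounds hold when the constraint matrix is an orthogonal projector.

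**Key words:** Composite optimization, balanced primal–dual algorithm, interior-point method, oracle complexity.

## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^n}\ f(x)+r(Bx)\quad\text{subject to}\quad Dx=d, \tag{1}$$
where $f$ and $r$ are convex. Guo, Cao, Shi and Yang [1] introduced the balanced primal–dual algorithm BALPA for (1). With $\mathbf D(x,y)=(Dx,Bx-y)$, its dual update solves a linear system with matrix
$$\mathbf Q=\gamma^{-1}I+\alpha\,\mathbf D\mathbf D^{\sf T}.$$
In return, its stepsize condition involves neither $B$ nor $D$.

Such a condition does not make the iteration count independent of the matrices. The constant in the $O(1/k)$ bound of [1] still contains $\|\mathbf Q\|$ and the norm of a multiplier. One could hope to do much better by replacing $\alpha$ with a matrix of stepsizes, retuning it at every iteration, and using the whole history. This leads to the question studied here: *how many balanced updates are needed for a guarantee that holds for every $D$?*

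We consider the special case
$$\mathrm{OPT}=\min\{\|x\|_p:\ Dx=d\},\qquad 1\le p\le\infty. \tag{2}$$
For $p=1$ this is basis pursuit, a linear program. It is the constrained generalized Lasso tested in [1], with $B=I$ and no quadratic term. The objective is fully known, so the only unknown is the linear mapping.

**Table 1.** Number of weighted linear solves used by deterministic methods for (2) at relative accuracy $\varepsilon$. Here $e(p)=\frac{|p-2|}{2p+|p-2|}$ and $e(\infty)=\frac13$.

| Regime | Upper bound | Lower bound (this paper) |
|---|---|---|
| $p=1$, $\varepsilon\le n^{-2}$ | $O(\min\{n,\sqrt n\log\frac1\varepsilon\})$, via [3] | $\Omega(\min\{n,\sqrt n\log\frac1\varepsilon\})$ |
| $p\in\{1,\infty\}$, fixed $\varepsilon\le1$ | $\tilde O(n^{1/3})$ [7] | $\Omega(n^{1/3})$ |
| fixed $p\in(1,\infty)$, $p\ne2$, fixed $\varepsilon\le 1$ | $\tilde O(n^{e(p)})$ [8] | $\Omega(n^{e(p)})$ |

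### 1.1 Related Work

BALPA builds on the balanced augmented Lagrangian method of He and Yuan [2]. Both keep the linear system fixed. Methods that reweight the system have guarantees that do not involve the matrix at all. Renegar's path-following method [3,4] gives $O(\sqrt n\log(n/\varepsilon))$ solves. Lee and Sidford [5] replaced $n$ by the rank, up to logarithms, using leverage scores that can be estimated with random right-hand sides. The exponent $1/3$ appeared in the electrical-flow method of Christiano et al. [6]. Ene and Vladu [7] attained it for $\ell_1$ and $\ell_\infty$ regression by iteratively reweighted least squares (IRLS). Adil, Kyng, Peng and Sachdeva [8] obtained the exponent $e(p)$.

Known lower bounds for interior-point methods restrict how the iterates move. Todd and Ye [9] proved an $\Omega(n^{1/3})$ bound for a family of long-step methods. Deza, Nematollahi and Terlaky [10] constructed central paths with nearly $\sqrt n$ sharp turns. Allamigeon, Gaubert and Vandame [11] proved exponential bounds for path following with any self-concordant barrier, using data of exponential bit length. These results leave room for a method that uses the same linear systems in a different way.

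Lower bounds for arbitrary deterministic methods are known when the matrix is accessed through products [12–15]. The closest one is the bound of Kornowski and Shamir [14] for matrix games, which was nearly matched in [16]. These models contain no linear solves. Lower bounds for ball oracles and $p$-norm proximal oracles [17,18] hide a general convex function, so they do not apply to the explicit objective in (2).

We use the resisting-oracle approach of [12], including its device of taking new directions orthogonal to the past. Our elimination step is the usual deletion and contraction of variables in linear programming. The new ingredients are two ways of answering a query whose metric is chosen by the method.

### 1.2 Our Contributions

The results concern deterministic methods that access $D$ only through the oracle of Section 2.

First, we show that $T\le n/8$ solves cannot distinguish the two Farkas alternatives of a linear program, even when the certificates have norm at most $\sqrt n\,e^{O(T/\sqrt n)}$ (Theorem 1). This determines the complexity of basis pursuit up to a constant factor for large $n$ and $\varepsilon\le n^{-2}$ (Theorem 2). To our knowledge, it is the first lower bound matching the product $\sqrt n\log(1/\varepsilon)$ for linear programming with no assumption on the barrier, the neighborhood or the step rule.

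Second, we show that the square-root-of-rank bound of [5] has no deterministic counterpart in this model (Corollary 1).

Third, we prove that the exponent $e(p)$ is optimal in this model for every $p\in[1,\infty]$ (Theorem 3).

These are bounds on oracle calls in exact real arithmetic. They do not cover randomized methods or methods that read the entries of $D$.

### 1.3 Notations and Organization

Notations: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_W^2=\langle x,Wx\rangle$. The vectors $e_k$ form the standard basis, and $\mathbf 1$ is the all-ones vector. For $J'\subset J$, we embed $\mathbb R^{J'}$ in $\mathbb R^J$ by padding with zeros. The conjugate exponent of $p$ is $p'$. No attempt is made to optimize constants.

Organization: Section 2 defines the model and constructs the main adversary. Section 3 states the complexity bounds, and Section 4 concludes. All proofs are in the appendices.

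## 2 Model and Adversary Development

Let $K=\operatorname{null}(D)$. A *query* is a pair $(W,v)$ with $W\succ0$ and $v\in\mathbb R^n$. Its *answer* is the unique pair $(a,b)$ such that
$$v=a+W^{-1}b,\qquad a\in K,\qquad b\in K^\perp. \tag{3}$$
Thus $a$ is the projection of $v$ onto $K$ in the norm $\|\cdot\|_W$, and $b=D^{\sf T}(DW^{-1}D^{\sf T})^\dagger Dv$. One query and its answer make one *call*.

**Assumption 1.** The method is deterministic. It receives $n$, $p$, $\varepsilon$ and a feasible point $x^0$ of (2), and it learns about $K$ only through calls. Each query may depend arbitrarily on the input and on earlier answers.

Let $\mathcal C_p(n,\varepsilon)$ be the least number of calls with which such a method can return, for every $K$ and $x^0$, a feasible $x$ with $\|x\|_p\le(1+\varepsilon)\mathrm{OPT}$. Our lower bounds hold for the easier task of returning a number $\nu\in[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$.

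### 2.1 Compared to Existing Methods

Since (2) depends only on $x^0+K$, a hard instance can always be presented with $D$ equal to an orthogonal projector.

**Lemma 1.** *Let $D$ be the orthogonal projector with null space $K$. Let $A\succ0$, $B$, $w$, $h$ and $\gamma>0$ be known to the method, with compatible dimensions.*

*(a) Each of $Dw$ and $(DAD^{\sf T})^\dagger w$ costs one call.*

*(b) The vector $(\gamma^{-1}I+\mathbf DA\mathbf D^{\sf T})^{-1}w$ costs two calls.*

*(c) A call for $K^\perp$ costs one call for $K$.*

*(d) One call decides whether $\{x\in K:\langle h,x\rangle=1\}$ is nonempty and, if so, finds a point in it. In that case, a call for $K\cap h^\perp$ costs two calls for $K$.*

*Proof:* See Appendix A. ∎

An iteration of BALPA therefore costs $O(1)$ calls, even with a new matrix of stepsizes at each iteration. The same holds for Douglas–Rachford splitting with adaptive metrics, for IRLS, and for interior-point iterations that solve a bounded number of normal equations. The weights need not be diagonal.

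### 2.2 The Pivoting Adversary

An answer $(a,b)$ imposes the equation $\langle b,x\rangle=0$ on $K$ and the equation $\langle a,s\rangle=0$ on $K^\perp$. Suppose $b$ has one large positive entry and one large negative entry. Then any nonnegative $x$ can be made to satisfy the first equation by increasing one coordinate. Such answers exist for every metric.

**Lemma 2.** *Let $J\ni1$ be an index set of size $m\ge5\cdot10^7$. Let $(W,v)$ be a query on $\mathbb R^J$ with $v\ne0$. There is a finitely supported distribution on tuples $(a,b,i,i',j,j')$, with $a,b\ne0$ and four distinct indices in $J\setminus\{1\}$, such that always*
$$v=a+W^{-1}b,\qquad\langle a,b\rangle=0,$$
$$\min\{b_i,-b_{i'}\}\ge\frac{\|b\|}{40},\qquad \min\{a_j,-a_{j'}\}\ge\frac{\|a\|}{40}. \tag{4}$$
*Each of the four indices takes any given value with probability at most $8/m$.*

*Proof:* See Appendix B. ∎

After this answer, four coordinates can be eliminated. What remains is a smaller problem about which the method knows nothing.

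**Lemma 3.** *Fix a tuple from Lemma 2, and let $J'=J\setminus\{i,i',j,j'\}$. There is a map $\Phi$ from subspaces $K'\subset\mathbb R^{J'}$ to subspaces of $\mathbb R^J$ with the following properties.*

*(a) $\dim\Phi(K')=\dim K'+2$, $a\in\Phi(K')$, and $b\in\Phi(K')^\perp$.*

*(b) A call for $\Phi(K')$ can be simulated by one call for $K'$, using rules that do not depend on $K'$.*

*(c) If $x\in K'$, then $x+\mu e_k\in\Phi(K')$ for some $k\in\{i,i'\}$ and some $0\le\mu\le40|\langle b,x\rangle|/\|b\|$.*

*(d) If $s\in\mathbb R^{J'}$ is orthogonal to $K'$, then $s+\mu e_k\in\Phi(K')^\perp$ for some $k\in\{j,j'\}$ and some $0\le\mu\le40|\langle a,s\rangle|/\|a\|$.*

*Proof:* See Appendix C. ∎

> **Algorithm 1: The pivoting adversary.**
> Set $J_0=\{1,\dots,n\}$. For $t=1,\dots,T$:
> 1. Apply Lemma 3(b) for $\Phi_1,\dots,\Phi_{t-1}$ to reduce the method's query to a query $(W_t,v_t)$ on $\mathbb R^{J_{t-1}}$.
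> 2. Draw $(a^t,b^t,i_t,i'_t,j_t,j'_t)$ by Lemma 2. If $v_t=0$, use $e_1$ in its place for this draw.
> 3. Translate $(a^t,b^t)$ back to $\mathbb R^n$ and return the result. If $v_t=0$, translate $(0,0)$ instead.
> 4. Let $J_t$ and $\Phi_t$ be given by Lemma 3.

For any subspace $K^T\subset\mathbb R^{J_T}$, define $K^{t-1}=\Phi_t(K^t)$ recursively. By Lemma 3(a) and (b), all $T$ answers are correct for $K^0$. The adversary may therefore choose $K^T$ after the last query.

## 3 Complexity Analysis

### 3.1 Complexity at High Accuracy

By Farkas' lemma, either $K$ contains a nonnegative vector with first coordinate one, or $K^\perp$ does, and not both. Deciding which holds is the feasibility problem of linear programming.

**Theorem 1.** *Let $n\ge10^8$, $1\le T\le n/8$ and $2T<\ell<n-2T$, and set*
$$R=\sqrt n\,\exp\big(1000\,T/\sqrt n\big).$$
*For every deterministic rule that makes at most $T$ calls, there are $\ell$-dimensional subspaces $K_1,K_0\subset\mathbb R^n$ giving identical answers, and vectors $x,s$ such that*
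$$x\in K_1,\quad x\ge0,\quad x_1=1,\quad\|x\|_1\le R,$$
$$s\in K_0^\perp,\quad s\ge0,\quad s_1=1,\quad\|s\|_1\le R.$$

*Proof:* See Appendix D. ∎

The factor $1/\sqrt n$ has a simple source. Each answer is repaired on one coordinate, and a random later coordinate meets a unit vector in an entry of average size $O(1/\sqrt n)$. The repairs therefore compound by only a factor $1+O(1/\sqrt n)$ per call.

**Theorem 2.** *Suppose that Assumption 1 holds. There are absolute constants $c,C>0$ such that, for $n\ge10^8$ and $0<\varepsilon\le n^{-2}$,*
$$c\min\{n,\sqrt n\ln(1/\varepsilon)\}\le\mathcal C_1(n,\varepsilon)\le C\min\{n,\sqrt n\ln(1/\varepsilon)\}.$$
*The upper bound uses only diagonal weights.*

*Proof:* See Appendix E. ∎

Every nonzero singular value of $D$ can be taken equal to one in the hard instances. Thus the cost in Theorem 2 remains after the norm and the condition number of $D$ have been removed.

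**Corollary 1.** *Under the assumptions of Theorem 2, suppose the method is also promised that $\dim K=l$, where $1\le l\le n/2$. If it solves basis pursuit to relative accuracy $\varepsilon$ with at most $k$ calls, then*
$$2k+1>\min\Big\{\frac l4,\ \frac{\sqrt n\ln(1/\varepsilon)}{5000}\Big\}.$$

*Proof:* See Appendix E. ∎

For example, consider least absolute deviations, $\min_{z\in\mathbb R^l}\sum_{i=1}^n|B_iz-c_i|$. This is the distributed problem of [1] with one scalar term per agent, and $K$ is the range of the matrix with rows $B_i$. For $n\ge\max\{l^2,10^8\}$ and $\varepsilon=n^{-2}$, a deterministic method needs $\Omega(l)$ global weighted least-squares calls. A bound of order $\sqrt l$ times logarithms, as in [5], therefore requires randomness or further access to the matrix.

### 3.2 Complexity at Constant Accuracy

At constant accuracy we use a second adversary. It records subspaces $X\subset K$ and $S\subset K^\perp$ spanned by its answers. It also keeps a vector $u$ that could still belong to $K$ and a vector $s$ that could still belong to $K^\perp$. The next lemma says how far they need to move to survive a query.

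**Lemma 4.** *Let $X\perp S$ be subspaces of $\mathbb R^n$ with $q=\dim X+\dim S\le n-3$, and let $u\perp S$ and $s\perp X$. For every query $(W,v)$ there is a subspace $V\perp u,s$ of codimension at most $2q+6$ with the following property. If $\delta,\delta'\in V$ satisfy*
$$\|\delta\|_W\,\|\delta'\|_{W^{-1}}\ge2|\langle u,s\rangle|+|\langle\delta,\delta'\rangle|, \tag{5}$$
*then there are $a,b$ with $v=a+W^{-1}b$ such that $X^+=X+\mathbb Ra$ and $S^+=S+\mathbb Rb$ satisfy*
$$X^+\perp S^+,\qquad u+\delta\perp S^+,\qquad s+\delta'\perp X^+.$$

*Proof:* See Appendix F. ∎

Only the product of the two lengths matters in (5). We take one increment nearly sparse and the other spread over many coordinates.

**Theorem 3.** *Suppose that Assumption 1 holds. For every $n\ge1$, $p\in[1,\infty]$ and $0<\varepsilon\le1$,*
$$2\,\mathcal C_p(n,\varepsilon)+1>\frac{n^{e(p)}}{500}.$$

*Proof:* See Appendix G. ∎

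The algorithms of [7,8] work by weighted least-squares solves, and an additional known linear constraint is covered by Lemma 1(d). Hence their exponents cannot be lowered under Assumption 1, even with dense weights and unlimited memory.

## 4 Conclusion

We have studied how far balancing can remove the influence of a linear mapping. For deterministic methods that see the mapping only through weighted solves, basis pursuit costs $\Theta(\min\{n,\sqrt n\log(1/\varepsilon)\})$ solves when $n$ is large and $\varepsilon\le n^{-2}$. At constant accuracy, the optimal exponent for $\ell_p$ minimization is $e(p)$. Two questions are not settled here: the complexity of randomized methods, and the exact dependence on $\varepsilon$ for basis pursuit between these two accuracy regimes.

## Appendix A: Proof of Lemma 1

(a) The query $(I,w)$ returns $b=Dw$. The query $(A^{-1},w)$ returns $b\in K^\perp$ with $DADb=Dw$, so $b=(DAD)^\dagger w$.

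(b) Write $w=(w_1,w_2)$, and let $Z=(x,y)$ minimize $\|Z\|_{A^{-1}}^2+\gamma\|\mathbf DZ-w\|^2$. The optimality condition shows that $\gamma(w-\mathbf DZ)$ is the required vector. Up to a constant,
$$\|Dx-w_1\|^2=\min_{a\in K}\|x-w_1-a\|^2.$$
Substitute this and minimize over $Z$ first. What remains is a known positive definite quadratic in $a$. One call minimizes it over $K$ and so determines $Z$. A second call gives $\mathbf DZ$.

(c) If $(a,b)$ answers $(W^{-1},Wv)$ for $K$, then $(b,a)$ answers $(W,v)$ for $K^\perp$.

(d) Let $P_W$ be the $W$-orthogonal projector onto $K$. The set is nonempty exactly when $P_Ih\ne0$, and then it contains $P_Ih/\|P_Ih\|^2$. Put $g=P_WW^{-1}h$. Since $\langle h,x\rangle=\langle Wg,x\rangle$ for $x\in K$, the $W$-projection of $v$ onto $K\cap h^\perp$ is
$$P_Wv-\frac{\langle h,P_Wv\rangle}{\langle h,g\rangle}\,g. \qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

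Multiplying $W$ by a positive scalar only rescales $b$. We may therefore split $\mathbb R^J$ into orthogonal $W$-invariant subspaces $E_+$ and $E_-$, each of dimension at least $(m-1)/2$, with $W\succeq I$ on $E_+$ and $W\preceq I$ on $E_-$. Let $\Pi_\pm$ be their orthogonal projectors, and write $y_\pm=\Pi_\pm y$. Define
$$A=W^{-1}\Pi_++W\Pi_-,\qquad M=\Pi_+-A\Pi_-,\qquad N=\Pi_--A\Pi_+,$$
and $g=v_++Wv_-$. These matrices are symmetric with norm at most one, and $A\succ0$. By rescaling $v$, assume $\|g\|=1$.

For $z\in\mathbb R^J$, put
$$a=Nz+g_+,\qquad b=Mz+g_-.$$
Checking on $E_+$ and $E_-$ separately gives
$$a+W^{-1}b=v,\qquad\langle a,b\rangle=\langle z,g\rangle-\langle z,Az\rangle. \tag{6}$$

*Choice of indices.* We have $\sum_k\|Me_k\|^2\ge(m-1)/2$, and each term is at most one. Hence at least $(m-2)/3$ indices satisfy $\|Me_k\|\ge1/2$, and at least $m/4$ of them differ from $1$. The same holds for $N$. Draw $i,i'$ uniformly from this set for $M$, and $j,j'$ uniformly from the set for $N$, all independently. Put
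$$u_0=g,\quad u_1=Me_i,\quad u_2=-Me_{i'},\quad u_3=Ne_j,\quad u_4=-Ne_{j'}.$$

Consider the ten inner products $\langle u_k,u_l\rangle$ with $k<l$, and the four numbers $(g_-)_i$, $(g_-)_{i'}$, $(g_+)_j$, $(g_+)_{j'}$. Up to sign, six of these are random entries of $M^2$, $N^2$ or $MN$. These matrices have squared Frobenius norm at most $m$, so each of the six has mean square at most $16/m$. The other eight are random entries of vectors of norm at most one, so each has mean square at most $4/m$.

Let $\beta=1/400$. The probability that one of the fourteen numbers exceeds $\beta$ in absolute value, or that two indices coincide, is at most
$$\frac{128}{m\beta^2}+\frac{24}m<\frac12.$$
Condition on the complementary event. Each index then takes any given value with probability at most $8/m$.

*Choice of $z$.* Let $u=u_0+\dots+u_4$. Then $\|u\|^2\le5+20\beta=5.05$ and $\langle u,g\rangle\ge1-4\beta=0.99$. Set
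$$\tau=\frac{\langle u,g\rangle}{\langle u,Au\rangle}\ge\frac16,\qquad z=\tau u.$$
By (6), $\langle a,b\rangle=0$. Moreover,
$$b_i=\tau\langle u,u_1\rangle+(g_-)_i\ge\tau\big(\tfrac14-4\beta\big)-\beta\ge\tau\big(\tfrac14-10\beta\big)=0.225\,\tau.$$
The same calculation with $u_2,u_3,u_4$ shows that $-b_{i'}$, $a_j$ and $-a_{j'}$ are at least $0.225\,\tau$. Finally, $\|a\|$ and $\|b\|$ are at most $\tau\|u\|+1\le8.25\,\tau$. Since $0.225/8.25>1/40$, (4) follows. ∎

## Appendix C: Proof of Lemma 3

Define
$$\bar a=-b_{i'}e_i+b_ie_{i'},\qquad\bar b=-a_{j'}e_j+a_je_{j'},$$
and let $X=\operatorname{span}(a,\bar a)$ and $S=\operatorname{span}(b,\bar b)$. Both spaces have dimension two, and direct calculation gives $X\perp S$.

For $x,s\in\mathbb R^{J'}$, put
$$\Lambda x=x-\frac{\langle b,x\rangle}{b_i}e_i\in S^\perp,\qquad\Lambda's=s-\frac{\langle a,s\rangle}{a_j}e_j\in X^\perp.$$
Then $\langle\Lambda x,\Lambda's\rangle=\langle x,s\rangle$. Inspecting coordinate $j$ and then the coordinates in $J'$ shows that $X\cap\operatorname{range}\Lambda=\{0\}$. The symmetric statement holds for $S$ and $\Lambda'$. Counting dimensions,
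$$S^\perp=X\oplus\operatorname{range}\Lambda,\qquad X^\perp=S\oplus\operatorname{range}\Lambda'.$$

Set $\Phi(K')=X+\Lambda K'$. By orthogonality and dimension, $\Phi(K')^\perp=S+\Lambda'K'^\perp$, where $K'^\perp$ is taken in $\mathbb R^{J'}$. This proves (a).

For (b), let $\pi:S^\perp\to\mathbb R^{J'}$ be the linear map with kernel $X$ and $\pi\Lambda=I$. Let $\pi':X^\perp\to\mathbb R^{J'}$ have kernel $S$ and $\pi'\Lambda'=I$. Then $\langle\pi x,\pi's\rangle=\langle x,s\rangle$. There is a $W$-orthogonal decomposition
$$\mathbb R^J=X\oplus W^{-1}S\oplus U,\qquad U=\{u\in S^\perp:Wu\in X^\perp\},$$
for any new query $(W,v)$. Since $S^\perp=X\oplus U$, the restriction $\pi_U$ of $\pi$ to $U$ is bijective. The matrix $W'=\pi'W\pi_U^{-1}$ is symmetric positive definite, because $\langle\pi u,W'\pi\tilde u\rangle=\langle u,W\tilde u\rangle$ on $U$.

Write $v=v_X+W^{-1}v_S+u$ according to this decomposition. Let $(a',b')$ answer $(W',\pi u)$ for $K'$, and put $u_1=\pi_U^{-1}a'$. Then $\pi'W(u-u_1)=b'$. Hence
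$$v_X+u_1\in\Phi(K'),\qquad v_S+W(u-u_1)\in\Phi(K')^\perp,$$
and this pair answers $(W,v)$. None of these rules depends on $K'$.

For (c), if $\langle b,x\rangle\le0$, take $\Lambda x$. Otherwise take $x+\langle b,x\rangle e_{i'}/|b_{i'}|$. This differs from $\Lambda x$ by a vector supported on $\{i,i'\}$ and orthogonal to $b$, which is a multiple of $\bar a$. In both cases the bound on $\mu$ follows from (4). Part (d) is symmetric. ∎

## Appendix D: Proof of Theorem 1

Run Algorithm 1 against the rule, adding dummy queries if it stops early. Lemma 2 applies throughout because $|J_t|\ge n/2$.

The set $J_T$ contains $1$ and has $n-4T$ elements, and $0<\ell-2T<n-4T$. Choose subspaces $K_1^T\ni e_1$ and $K_0^T\perp e_1$ of $\mathbb R^{J_T}$, both of dimension $\ell-2T$. Their images $K_1,K_0$ under $\Phi_1\circ\dots\circ\Phi_T$ have dimension $\ell$, and both agree with every answer.

Start from $e_1\in K_1^T$ and apply Lemma 3(c) for $t=T,\dots,1$. This gives $x\in K_1$ with $x\ge0$, $x_1=1$ and $\|x\|_1=1+\sum_t\mu_t$, where
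$$\mu_t\le40\Big(1+\sum_{r>t}c_{tr}\mu_r\Big),\qquad c_{tr}=\frac{|b^t_{i_r}|+|b^t_{i'_r}|}{\|b^t\|}.$$
Expanding the recursion yields
$$\sum_{t=1}^T\mu_t\le\sum_{k=1}^T40^k\sum_{t_1<\dots<t_k}c_{t_1t_2}\cdots c_{t_{k-1}t_k}. \tag{7}$$

Let $\mathcal F_r$ be the history through step $r$. For $t<r$, the vector $b^t$ is determined by $\mathcal F_{r-1}$. With $m=|J_{r-1}|$, Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathbb E[c_{tr}\mid\mathcal F_{r-1}]\le\frac{16}m\sum_{k\in J_{r-1}}\frac{|b^t_k|}{\|b^t\|}\le\frac{16}{\sqrt m}\le\theta:=\frac{25}{\sqrt n}.$$

In each product in (7), all factors except the last are determined by $\mathcal F_{t_k-1}$. Conditioning repeatedly bounds the expectation of the product by $\theta^{k-1}$. Since $\theta\le1$,
$$\mathbb E\|x\|_1\le1+\sum_{k=1}^T\binom Tk40^k\theta^{k-1}\le\frac{(1+40\theta)^T}{\theta}\le\frac R{25}.$$

The same argument with Lemma 3(d) gives $s\in K_0^\perp$ with $s\ge0$, $s_1=1$ and $\mathbb E\|s\|_1\le R/25$. Some outcome of the draws therefore has $\|x\|_1+\|s\|_1\le R$. ∎

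## Appendix E: Proofs of Theorem 2 and Corollary 1

*Lower bound.* Suppose that a method uses at most $k$ calls on instances with null space of dimension $l$, and that
$$T:=2k+1\le\min\{l/4,\ \sqrt n\ln(1/\varepsilon)/5000\}.$$
Let $R$ be as in Theorem 1. Since $n\le\varepsilon^{-1/2}$, we have $R^2\le\varepsilon^{-1/2}\varepsilon^{-2/5}<1/\varepsilon$.

Put $h=\mathbf 1+e_1/R$. To an $(l+1)$-dimensional subspace $E$, associate the problem
$$\mathrm{OPT}(E)=\min\{\|y\|_1:\ y\in E,\ \langle h,y\rangle=1\}. \tag{8}$$
When it is feasible, its null space $E\cap h^\perp$ has dimension $l$. By Lemma 1(d), testing feasibility and then running the method takes at most $T$ calls for $E$.

Apply Theorem 1 to this rule with $\ell=l+1$, obtaining $K_1,K_0,x,s$. The point $x/\langle h,x\rangle$ is feasible for $K_1$, so
$$\mathrm{OPT}(K_1)\le\frac{\|x\|_1}{\|x\|_1+1/R}\le\frac1{1+R^{-2}}<\frac1{1+\varepsilon}.$$

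The feasibility test has the same answer for $K_0$, so (8) is feasible there too. The vector $w=h-s/R$ has all entries in $[0,1]$. Every feasible $y\in K_0$ satisfies
$$1=\langle h,y\rangle=\langle w,y\rangle\le\|y\|_1,$$
and thus $\mathrm{OPT}(K_0)\ge1$.

The method returns the same $\nu$ on both instances. Correctness requires both $\nu<1$ and $\nu\ge1$, a contradiction. This proves Corollary 1. For $l=\lfloor n/2\rfloor$, the minimum in Corollary 1 exceeds $3$, so $k$ is at least one third of it. This gives the lower bound in Theorem 2.

*Upper bound.* The $n$ queries $(I,e_k)$ determine $K$. For the other bound, we check that classical path following fits the model.

One call gives $\rho=\operatorname{dist}(x^0,K)\le\mathrm{OPT}$. If $\rho=0$, return $0$. Otherwise, consider the $2n$-self-concordant barrier $\varphi(s)=-\sum_k\ln(1-s_k^2)$ on $K^\perp\cap(-1,1)^n$. The Newton step $\Delta$ for $\varphi-t\langle x^0,\cdot\rangle$ is the vector $b$ answering the query
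$$W=(\nabla^2\varphi(s))^{-1},\qquad v=tx^0-\nabla\varphi(s).$$

We use the standard short-step estimate [4, Chapter 2]. Suppose the Newton decrement is at most $1/9$, and multiply $t$ by $1+1/(8\sqrt{2n})$. Then the decrement is at most $1/4$, and one Newton step brings it back to at most $1/9$. The invariant holds at $s=0$, $t=1/(9\rho)$. Hence $O(\sqrt n\log(n/\varepsilon))$ calls reach $t\ge3n/(\varepsilon\rho)$.

At this stage define
$$x_k^\pm=\frac1{t(1\mp s_k)}\Big(1\pm\frac{\Delta_k}{1\mp s_k}\Big),\qquad x=x^+-x^-.$$
The decrement bound gives $|\Delta_k|/(1\mp s_k)\le1/4$, so $x^\pm\ge0$. The Newton equation gives $x\in x^0+K$. Also $\langle x,s\rangle=\langle x^0,s\rangle\le\mathrm{OPT}$. Therefore
$$\|x\|_1-\mathrm{OPT}\le\sum_k\big(x_k^+(1-s_k)+x_k^-(1+s_k)\big)\le\frac{3n}t\le\varepsilon\,\mathrm{OPT}.$$
Finally, $\ln(n/\varepsilon)\le\frac32\ln(1/\varepsilon)$. ∎

## Appendix F: Proof of Lemma 4

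Apply $W^{1/2}$ to $X,u,v,a,\delta$, and apply $W^{-1/2}$ to $S,s,b,\delta'$. This preserves inner products between the two groups and turns the query equation into $v=a+b$.

In the new coordinates, let $V_0=(X+S+\operatorname{span}(v,u,s))^\perp$. In the original coordinates, take
$$V=W^{-1/2}V_0\cap W^{1/2}V_0.$$
It has codimension at most $2(q+3)$ and is orthogonal to the original $u$ and $s$. From now on we work in the new coordinates, where $\delta,\delta'\in V_0$ and the norms in (5) are Euclidean.

Write $v=v_X+v_S+\rho e$, with $v_X\in X$, $v_S\in S$, and $e$ a unit vector orthogonal to $X+S$. If $\rho=0$, take $(a,b)=(v_X,v_S)$. Otherwise let $U=(X+S+\mathbb Re)^\perp$, which contains $V_0$ and has dimension at least two. A subscript $U$ denotes orthogonal projection onto $U$. Put
$$u'=u+\delta,\quad s'=s+\delta',\quad\Delta=\langle u,s\rangle,\quad c=\langle u,e\rangle\langle s,e\rangle.$$

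Since $u\perp S$ and $s\perp X$, we have $\langle u_U,s_U\rangle=\Delta-c$. Both increments are orthogonal to $u_U$ and $s_U$, so
$$P:=\langle u'_U,s'_U\rangle=\Delta-c+\langle\delta,\delta'\rangle.$$
By the Cauchy–Schwarz inequality and (5),
$$G:=\|u'_U\|\|s'_U\|\ge\|u_U\|\|s_U\|+\|\delta\|\|\delta'\|\ge|\Delta-c|+2|\Delta|+|\langle\delta,\delta'\rangle|\ge|P+2c|.$$

On the unit sphere of $U$, the quadratic form $w\mapsto\langle u',w\rangle\langle s',w\rangle$ takes every value between its extreme eigenvalues $(P-G)/2$ and $(P+G)/2$. This interval contains $-c$. Choose a unit vector $w\in U$ attaining that value.

The projections of $u'$ and $s'$ onto the plane $\operatorname{span}(e,w)$ are then orthogonal. Hence this plane has an orthonormal basis $w_1,w_2$ with $u'\perp w_2$ and $s'\perp w_1$. The vectors
$$a=v_X+\rho\langle e,w_1\rangle w_1,\qquad b=v_S+\rho\langle e,w_2\rangle w_2$$
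have all the required properties. ∎

## Appendix G: Proof of Theorem 3

First let $1\le p\le2$ and $x^0=e_1$, so that $\mathrm{OPT}$ is the $\ell_p$ distance from $e_1$ to $K$. We show that $T$ calls cannot estimate it within a factor of two if $1\le T\le n^{e(p)}/500$.

Put $m=\lfloor n/(2T)\rfloor$. Since $e(p)\le1/3$, we have $m\ge n/(4T)\ge\max\{24T,72\}$. Start with $X=S=\{0\}$ and $u=s=e_1$. We maintain $|\langle u,s\rangle|\le1$.

*One step.* For the current query, Lemma 4 gives $V$ of codimension at most $6T$. Let $\Pi$ be the orthogonal projector onto $V$. Since $\sum_i\|e_i-\Pi e_i\|^2\le6T$, all but at most $n/4$ indices satisfy
$$\|e_i-\Pi e_i\|^2\le24T/n. \tag{9}$$
Choose a block $I$ of $m$ such indices, avoiding $1$ and the earlier blocks. This is possible because the earlier blocks contain at most $n/2-m$ indices.

Let $r=\lceil m/4\rceil$. Choose $z_1,\dots,z_r$ successively, taking $z_k$ to be a vertex of
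$$\{z\in V\cap\mathbb R^I:\ \|z\|_\infty\le1,\ z\perp z_1,\dots,z_{k-1}\}.$$
The underlying subspace has dimension at least $m-6T-(r-1)\ge m/2$. A vertex therefore has at least $m/2$ entries equal to $\pm1$, and $\|z_k\|^2\ge m/2$.

Let $z$ be the $z_k$ with the smallest quotient $\lambda=\|z_k\|_W^2/\|z_k\|^2$. By the Cauchy–Schwarz inequality, $\|z\|_{W^{-1}}^2\ge m/(2\lambda)$. The vectors $z_k/\|z_k\|$ are orthonormal in $V\cap\mathbb R^I$. Taking the trace of $\Pi W\Pi$ over $\mathbb R^I$ gives
$$\sum_{i\in I}\|\Pi e_i\|_W^2\ge r\lambda.$$
Hence some $i\in I$ has $\|\Pi e_i\|_W^2\ge\lambda/4$. Define
$$\delta=\pm\eta\,\Pi e_i,\qquad\delta'=\pm n^{-1/p'}z,\qquad\eta=3n^{1/p'}\sqrt{8/m}.$$
For any signs, $\|\delta\|_W\|\delta'\|_{W^{-1}}\ge3$ and $|\langle\delta,\delta'\rangle|=3\sqrt{8/m}\,|z_i|\le1$. Thus (5) holds.

Let $y$ be the running sum of the vectors $\pm(e_i-\Pi e_i)$, taken with the signs used for $\delta$. Choose the sign of $\delta$ so that the new term has nonpositive inner product with $y$. Then choose the sign of $\delta'$ so that $\langle\delta,\delta'\rangle\langle u,s\rangle\le0$. Since $V\perp u,s$,
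$$\langle u+\delta,s+\delta'\rangle=\langle u,s\rangle+\langle\delta,\delta'\rangle\in[-1,1].$$
Answer by Lemma 4 and update $X,S,u,s$.

*After $T$ steps.* The increments of $s$ have disjoint supports avoiding coordinate $1$. Hence $s_1=1$ and $\|s\|_{p'}\le2$. By (9) and the sign choices, $\|y\|^2\le24T^2/n$, so
$$\|y\|_p\le n^{1/p-1/2}\|y\|\le5\,T\,n^{1/p-1}\le5\,T^{1/p}.$$
The selected indices $i$ are distinct, and $\eta\le17\,n^{1/2-1/p}\sqrt T$. Using $e(p)(\frac12+\frac1p)=\frac1p-\frac12$, we obtain
$$\|u-e_1\|_p\le\eta\,(T^{1/p}+\|y\|_p)\le102\,T^{\frac12+\frac1p}n^{\frac12-\frac1p}\le\frac{102}{500}<\frac14.$$

Both $K_1=X+\mathbb Ru$ and $K_0=X$ agree with all answers. For $K_1$ we have $\mathrm{OPT}<1/4$. For $K_0$, the relation $s\perp K_0$ and Hölder's inequality give $\mathrm{OPT}\ge s_1/\|s\|_{p'}\ge1/2$. No number lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$ for both instances. This proves the theorem for $p\le2$.

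*Conjugate exponents.* If $e_1\notin K$, norm duality gives
$$\min\{\|s\|_{p'}:\ s\in K^\perp,\ s_1=1\}=1/\mathrm{OPT}.$$
If $e_1\in K$, this problem is infeasible and $\mathrm{OPT}=0$. By Lemma 1(c) and (d), a factor-two method for exponent $p'$ with $k$ calls therefore estimates $\mathrm{OPT}$ within a factor of two using $2k+1$ calls. Since $e(p')=e(p)$, the theorem follows. ∎

## References

[1] L. Guo, J. Cao, X. Shi and S. Yang. BALPA: A balanced primal–dual algorithm for nonsmooth optimization with application to distributed optimization. arXiv:2212.02835, 2022.

[2] B. He and X. Yuan. Balanced augmented Lagrangian method for convex programming. arXiv:2108.08554, 2021.

[3] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming* 40, 1988.

[4] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization.* SIAM, 2001.

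[5] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[6] P. Christiano, J. Kelner, A. Mądry, D. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[7] A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.

[8] D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[9] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* 62, 1996.

[10] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming* 113, 2008.

[11] X. Allamigeon, S. Gaubert and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. *STOC*, 2022.

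[12] A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity* 8, 1992.

[13] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming* 185, 2021.

[14] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. *COLT*, 2025.

[15] B. Xin and Q. Deng. Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595, 2026.

[16] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[17] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[18] D. Adil, B. Bullins, A. Jambulapati and A. Sidford. Convex optimization with $p$-norm oracles. arXiv:2410.24158, 2024.
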